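# How Much Information Does the Johnson–Lindenstrauss Bound Certify? Exact Rates and Thresholds for Gaussian Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

An output that is independent of a Gaussian point cloud can satisfy the Johnson–Lindenstrauss (JL) bound when the tolerance is coarse. We ask how much information the bound forces as the tolerance tightens. For $n$ standard Gaussian points in $\mathbb R^d$, with $d$ polynomial in $n$, we minimize the mutual information between the data and any output whose squared distances have relative error at most $\varepsilon$.

If $\theta=\varepsilon^2d/(2\log(n/d))$ lies in $(0,1)$, the cost per coordinate is asymptotically an explicit function $R(\theta)$, times the required success probability. This also gives the exact leading constant for the size of a distance sketch of the cloud, even when all points are encoded jointly.

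At coarser tolerances the information is polynomially smaller than $nd$. We determine its exponent, which passes through three phases. The information becomes exactly zero once $\varepsilon^2d/\log n$ exceeds $8$.

## 1. Introduction

A compressed representation of a data set is often accepted because its pairwise distances are accurate. The usual criterion comes from the JL lemma [2]. An output $Y=(Y_1,\dots,Y_n)$ satisfies the *$\varepsilon$-JL bound* for $X=(x_1,\dots,x_n)$ if

$$
(1-\varepsilon)D_{ij}\le\|Y_i-Y_j\|^2\le(1+\varepsilon)D_{ij}\quad\text{for all }i<j,\qquad D_{ij}=\|x_i-x_j\|^2. \tag{1}
$$

Sao [1] showed that this criterion can be empty. For Gaussian data with $d$ at least a large multiple of $\varepsilon^{-2}\log n$, an independent replacement cloud passes it. At the other extreme, passing it with $\varepsilon=0$ determines the data up to a rigid motion. This leaves a quantitative question: how much must an output know about the data in order to pass?

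Three lines of earlier work come close. The first determines the output dimension needed in the worst case [3, 4], but an output of large dimension may still carry no information.

The second counts bits. Alon and Klartag [5] determined the worst-case size of an inner-product sketch up to constant factors, and Indyk and Wagner [6] did so for relative distances. When $\varepsilon^2d\asymp\log n$ and $d\le n^{0.9}$, for example, the Alon–Klartag bound is $\Theta(nd)$. It identifies neither a leading constant nor the tolerance at which a random cloud becomes cheaper than the worst case.

The third line gives exact constants for a different problem. Ordentlich and Polyanskiy [7] found the optimal rate for approximating a product of two Gaussian matrices in *mean square*, when the matrices are encoded *separately*. Condition (1) controls the *largest* error, and its output may depend *jointly* on all points. It allows every error to exceed the standard deviation of a distance by a factor of order $\sqrt{\log n}$. The mean-square guarantee that it implies directly is therefore vacuous.

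We make three contributions. First, we determine the exact information rate at fine tolerance (Section 3). The rate function turns out to be that of Ordentlich and Polyanskiy, evaluated at $\theta=\varepsilon^2d/(2\log(n/d))$. The function and the time-sharing scheme that attains it are theirs. Our main result is the converse for maximal error and arbitrary joint outputs. Second, we deduce the exact leading constant for distance sketches of Gaussian clouds. Third, we determine the information exponent at coarser tolerances and the sharp threshold for Sao's zero-information phenomenon (Section 4). The text explains the mechanisms, and Appendix A contains the longer proofs.

## 2. The Certificate Problem: Tolerance versus Information

Let $x_1,\dots,x_n$ be independent with law $\gamma=\mathcal N(0,I_d)$, and fix $0<\delta<1$. The *certified information* is

$$
\mathcal I=\inf\{I(X;Y):\ \Pr((1)\text{ holds})\ge1-\delta\}.
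$$

The infimum runs over all random clouds $Y$ jointly distributed with $X$, in Euclidean spaces of any dimension. Logarithms are natural. Throughout, $n\to\infty$ and

$$
d=n^{\beta+o(1)},\qquad \frac{\varepsilon^2d}{\log n}\to\kappa,\qquad 0<\beta,\kappa<\infty. \tag{2}
$$

In this scaling the allowed error is comparable to the largest fluctuation among the $\binom n2$ distances.

Our lower bounds show that one output can serve only a small set of inputs.

**Proposition 2.1 (Volume bounds information).** *Let $\mathcal T$ be a set of clouds of probability $1-o(1)$. Suppose that, for every fixed $Y$, the probability that $X\in\mathcal T$ and (1) holds is at most $e^{-V}$. Then $\mathcal I\ge(1-\delta-o(1))V-\log2$.*

*Proof.* This event has probability at least $1-\delta-o(1)$ under any admissible joint law, and at most $e^{-V}$ under the product of its marginals. Apply the data-processing inequality to its indicator. ∎

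**Table 1.** The five regimes.

| Tolerance | What an optimal output records | Certified information |
|---|---|---|
| $\kappa<2(1-\beta)$ | coordinates of every point | $(1-\delta+o(1))\,nd\,R(\theta)$ |
| $2(1-\beta)\le\kappa\le2$ | exceptional inner products | $n^{2-\kappa/2+o(1)}$ |
| $2\le\kappa\le16/3$ | exceptional norms and pairs | $n^{1-(\sqrt{2\kappa}-\sqrt{6-\kappa})^2/18+o(1)}$ |
| $16/3\le\kappa<8$ | exceptional distances | $n^{2-\kappa/4+o(1)}$ |
| $\kappa>8$ | nothing | $0$ |

## 3. The Exact Rate at Fine Tolerance

### 3.1 The rate function

Describing a standard Gaussian coordinate with residual variance $b$ costs $\frac12\log(1/b)$ nats. The product of two such coordinates then has residual variance $2b-b^2$. Allowing $b$ to vary across coordinates gives

$$
R(\theta)=\min\Big\{\mathbb E\,\tfrac12\log\tfrac1b:\ b\text{ random in }(0,1],\ \mathbb E(2b-b^2)\le\theta\Big\}. \tag{3}
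$$

This is the rate function of [7]. Let $b_*\approx0.2847$ be the root of $1-b+2b\log b=0$ in $(0,1)$, and put $\theta_*=2b_*-b_*^2\approx0.4883$. Taking the convex envelope in (3) gives

$$
R(\theta)=
\begin{cases}
-\frac12\log\big(1-\sqrt{1-\theta}\big),&0<\theta\le\theta_*,\\[3pt]
\dfrac{1-\theta}{4b_*(1-b_*)}\approx1.228\,(1-\theta),&\theta_*\le\theta\le1.
\end{cases}
$$

**Theorem 3.1 (Exact certified rate).** *Assume (2) with $\kappa<2(1-\beta)$, and put $\theta=\kappa/(2(1-\beta))$. Then*

$$
\mathcal I=(1-\delta+o(1))\,nd\,R(\theta).
$$

The lower bound comes from a statement that does not require the output to be Euclidean.

**Proposition 3.2 (Volume served by one table).** *Under the same assumptions, there is a set $\mathcal T$ of probability $1-o(1)$ such that, uniformly over real tables $(\widehat D_{ij})$,*

$$
\Pr\big(X\in\mathcal T,\ |\widehat D_{ij}-D_{ij}|\le\varepsilon D_{ij}\text{ for all }i<j\big)\le e^{-nd(R(\theta)-o(1))}.
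$$

**Corollary 3.3 (Exact sketch size).** *Under the same assumptions, the least length of a bit string from which all $D_{ij}$ can be recovered within relative error $\varepsilon$, with probability $1-\delta$, is $(1+o(1))\,nd\,R(\theta)/\log2$.*

### 3.2 Why $\log(n/d)$: corrections at density $d/n$

Suppose that each point is quantized so that inner-product errors have variance $\theta d$. A fraction of roughly $\exp(-\varepsilon^2d/(2\theta))$ of the pairs then violates (1). Listing these pairs costs $o(nd)$ when their density is polynomially below $d/n$. At the same density, the corrections have small enough operator norm to be realized by a Euclidean cloud.

The converse finds the same density. After conditioning on a few points, two further points share only about $d/n$ nats. Treating them as independent therefore creates violations with probability at most about $d/n$.

It remains to prove a tail lower bound with the exact Gaussian constant, although the two conditional laws are arbitrary. Related anticoncentration bounds, for sets of measure $e^{-cd}$ with $c$ small, underlie the gap-Hamming lower bound [8, 9]. We write

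$$
\langle x,y\rangle=\langle x-a,y\rangle+\langle a,y\rangle,
$$

where $a$ is the conditional mean of $x$. The first term has large tails because a polytope of small Gaussian measure contains few data points. The second has large tails because $y$ has high entropy. We represent $y$ as a function of a Gaussian vector and show that, for most $a$, it responds linearly to a shift of that vector.

## 4. Coarse Tolerance and the Zero-Information Threshold

Define

$$
\alpha(\kappa)=
\begin{cases}
2-\kappa/2,&0<\kappa\le2,\\
1-\big(\sqrt{2\kappa}-\sqrt{6-\kappa}\big)^2/18,&2\le\kappa\le16/3,\\
2-\kappa/4,&16/3\le\kappa\le8.
\end{cases}
$$

**Theorem 4.1 (Information exponent).** *Assume (2). If $2(1-\beta)\le\kappa<8$, then $\mathcal I=n^{\alpha(\kappa)+o(1)}$. If $\kappa>8$, then $\mathcal I=0$ for all large $n$.*

Here an optimal output, up to the $n^{o(1)}$ factor, is a regular simplex with corrections. For $\kappa<2$, recording all norms is cheap, and the cost comes from large inner products. For $\kappa>2$, the output can afford only the exceptional norms. Recording one norm can repair many pairs, and the middle phase balances these two kinds of repair. Beyond $\kappa=16/3$, this saving no longer changes the exponent.

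## 5. Discussion: What Passing the Test Means

The JL bound certifies a positive amount of information per coordinate exactly when $\kappa<2(1-\beta)$. For $n\le d$ it never does so in the scaling (2).

Sao's sufficient condition for zero information [1, Remark 3.2] corresponds to $\kappa>64$. Theorem 4.1 places the threshold at $8$ and measures the information forced below it.

All our lower bounds hold in every output dimension. The upper bounds are attained in any dimension $m$ with $m/d\to\infty$: run the construction with slightly smaller $\kappa$, then apply an independent JL projection of accuracy $o(\varepsilon)$.

## 6. Research Directions

**Research Direction 6.1 (Dimension and information together).** Determine the certified information when the output dimension is a fixed multiple of $d$.

**Research Direction 6.2 (Anisotropy).** For covariance eigenvalues $\lambda_k$, the natural analogue of (3) weights coordinate $k$ by $\lambda_k^2$. Determine the spectra for which this gives the exact rate.

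## 7. Conclusion

As the tolerance tightens, the JL bound first forces an output to know a few exceptional distances, then exceptional norms and inner products, and finally a fixed number of bits per coordinate. In the last regime, separate quantization followed by sparse corrections is asymptotically optimal among all ways of producing the output.

## Appendix A. Proofs

Write $\ell=\log n$ and $t=\varepsilon\sqrt d$. The notation $\widetilde O$ hides powers of $\ell$. A probability is *negligible* if it is smaller than every power of $1/n$.

### A.1 Preliminaries

**Lemma A.1.** *Let $Z,Z'$ be standard normal with correlation $\rho$. Let $f,f'$ vanish outside $[-H,H]$, where $H\ge2$ and $|\rho|H^2\le1$. Then*

$$
\mathbb E f(Z)f'(Z')=\mathbb Ef\,\mathbb Ef'+\rho\,\mathbb E[Zf(Z)]\,\mathbb E[Zf'(Z)]+O\big(H^4\rho^2\,\mathbb E|f|\,\mathbb E|f'|\big).
$$

*Proof.* On $[-H,H]^2$, the joint density divided by the product density is $1+\rho zz'+O(H^4\rho^2)$. ∎

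Let $\mathcal T$ consist of the clouds satisfying

- **(T1)** $\big|\|x_i\|^2-d\big|\le\ell\sqrt d$ and $|\langle x_i,x_j\rangle|\le\ell\sqrt d$ for all $i\ne j$.

When $\beta<1$, we also require the empirical measure $\lambda$ to satisfy

- **(T2)** $\int xx^\top d\lambda\preceq(1+o(1))I$;
- **(T3)** $\int(|\langle z,x\rangle|-\ell)_+^2\,d\lambda=O(d/n)$ for every unit vector $z$;
- **(T4)** $\lambda(P)\le O(\gamma(P))+\widetilde O(Kd/n)$ for every intersection $P$ of $K\le n$ halfspaces.

These hold with probability $1-o(1)$. Conditions (T1) and (T2) are standard.

For (T3), the Gaussian operator-norm bound [16, Corollary 5.35] and a union bound give $\sum_{j\in J}\langle z,x_j\rangle^2\le2d+C|J|\ell$ for all $J$ and $z$. For $J=\{j:|\langle z,x_j\rangle|>\ell\}$, the sum is also at least $|J|\ell^2$. It is therefore at most $4d$.

For (T4), use the relative VC inequality [15, Theorem 5.1]. If a class cuts at most $N$ subsets from any $2n$ points, then with probability $1-\eta$ all its members satisfy $\lambda(P)\le2\gamma(P)+4\log(4N/\eta)/n$. Here $\log N=O(Kd\ell)$, and we take $\eta=n^{-2}$ for each $K$.

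Finally, fix a table $\widehat D$ and the integers $\lfloor\|x_i\|^2\rfloor$. There are at most $(2d)^n$ choices of these integers. By (T1), all clouds in $\mathcal T$ consistent with these data satisfy

$$
|\langle x_i,x_j\rangle-c_{ij}|\le t'\sqrt d\quad(i\ne j),\qquad t'=(1+o(1))t, \tag{4}
$$

for one fixed table $c$.

### A.2 Proof of Proposition 3.2

Let $\Omega$ be the set of clouds in $\mathcal T$ satisfying (4), and write its probability as $e^{-ndr}$. Since $(2d)^n=e^{o(nd)}$, it suffices to prove $r\ge R(\theta)-o(1)$. We may assume $r\le R(\theta)$.

**Step 1: making pairs nearly independent.** We use the pinning argument of [10, 11]. Condition $X$ on $\Omega$ and list its points in uniformly random order. Let $h_k$ be the expected relative entropy, with respect to $\gamma$, of point $k+1$ given the order and the first $k$ points.

The chain rule gives $\sum_{k<n}h_k=ndr$. By symmetry, $h_{k+1}-h_k$ is the conditional mutual information of the next two points, so it is nonnegative. With $k_0=\lfloor n/\ell\rfloor$, it follows that $h_{k_0}\le(1+o(1))dr$. Some $k<k_0$ therefore has $h_{k+1}-h_k=\widetilde O(d/n)$.

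Apply Markov's inequality with factors $1+1/\ell$ and $\ell+2$. We can then fix the indices and values of the first $k$ points so that the conditional marginals $\mu_i$ of the others satisfy

$$
\operatorname{avg}_i\mathrm{KL}(\mu_i\|\gamma)\le dr+o(d),\qquad
\operatorname{avg}_{i\ne j}I(x_i;x_j)=\widetilde O(d/n).
$$

The joint law of a pair never violates (4). If $\mu_i\times\mu_j$ violates it with probability $p$, then $I(x_i;x_j)\ge-\log(1-p)\ge p$.

From now on let $\lambda=\operatorname{avg}_i\mu_i$. This measure is at most $1+o(1)$ times a mixture of empirical measures of clouds in $\mathcal T$. It therefore satisfies (T2)–(T4) and is supported on the shell in (T1).

**Step 2: splitting the marginals.** This is an elementary low-entropy decomposition, in the spirit of [12, 13]. Call a probability measure *splittable* if some set of measure $p\ge n^{-3}$ has conditional mean farther than $d^{1/3}$ from the overall mean.

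Splitting along such a set reduces the expected total variance by at least $pd^{2/3}$. It costs entropy at most $p\log(en^3)$. Starting from $\mu_i$, split all splittable cells in successive rounds. The initial variance is at most $2d$, so the total entropy is always $\widetilde O(d^{1/3})$. After finitely many rounds, splittable cells have total mass at most $1/n$.

Let $\mu$ be the conditional law on a random cell: choose $i$ uniformly, then choose a cell according to its mass. Let $\nu$ be an independent copy. Partitioning increases the mean relative entropy by the entropy of the partition, and the two indices coincide with probability $O(1/n)$. Thus $\mathbb E\mu=\lambda$ and

$$
\mathbb E\,\mathrm{KL}(\mu\|\gamma)\le dr+o(d),\qquad
\mathbb E\,(\mu\times\nu)\{|\langle x,y\rangle-c|>t'\sqrt d\}=\widetilde O(d/n), \tag{5}
$$

where $c$ depends only on the two chosen indices.

Let $a$ be the mean of $\mu$, and put $v=(1-\|a\|^2/d)_+$. Fix $\eta>0$ and $s_1,s_2>0$ with $s_1+s_2<1-\beta$.

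**Step 3: the tails of $\langle x-a,y\rangle$.** Fix an unsplittable $\mu$, and set

$$
K=\lceil n^{s_1}\rceil,\qquad \tau=(\sqrt{2s_1v}-\eta)\sqrt{d\ell}.
$$

For every unit $z$, we have $\mu\{|\langle x-a,z\rangle|>d^{1/3}\}\le2n^{-3}$. Hence independent samples $e^1,\dots,e^K$ of $x-a$ satisfy, with probability $1-o(1)$,

$$
\|e^k\|^2=vd+O(d^{5/6}),\qquad \langle e^k,e^l\rangle=O(d^{5/6})\quad(k\ne l). \tag{6}
$$

The first estimate uses $\|x-a\|^2=\|x\|^2-\|a\|^2-2\langle a,x-a\rangle$.

Under (6), the polytope $P=\{y:\max_k\langle e^k,y\rangle<\tau\}$ has negligible Gaussian measure. To see this, take $\Delta=Cd^{-1/6}$ and $y\sim\gamma$. Add independent Gaussians of variance at most $2\Delta$ to the variables $\langle e^k,y\rangle/\sqrt d$, making every variance equal to $v+\Delta$. By Slepian's inequality, their maximum stochastically dominates $\sqrt v\max_kg_k+\sqrt\Delta\,g_0$, where the $g_k$ are independent standard normals. Except with negligible probability, the added variables and $\sqrt\Delta\,g_0$ have absolute value at most one, and $\max_kg_k\ge(\sqrt{2s_1}-\eta/2)\sqrt\ell$. This proves the claim, and (T4) gives $\lambda(P)=\widetilde O(Kd/n)$.

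Call $y$ *deficient* if either $\mu\{\langle x-a,y\rangle\ge\tau\}$ or $\mu\{\langle x-a,y\rangle\le-\tau\}$ is below $1/(4K)$. For a deficient $y$, with probability at least $1/2$ over the samples, (6) holds and $y\in P\cup(-P)$. By Fubini's theorem, the deficient points have $\lambda$-measure $\widetilde O(Kd/n)$.

Define

$$
\mathcal B=\{y:|\langle a,y\rangle-c|>t'\sqrt d-\tau\}.
$$

If $y\in\mathcal B$ is not deficient, then $|\langle x,y\rangle-c|>t'\sqrt d$ with $\mu$-probability at least $1/(4K)$. Since $\nu$ is independent of $\mu$ and has mean $\lambda$, (5) yields

$$
\mathbb E[\nu(\mathcal B);\ \mu\text{ unsplittable}]\le n^{s_1+\beta-1+o(1)}. \tag{7}
$$

**Step 4: the tails of $\langle a,y\rangle$.** Represent $\nu$ as the law of $T(g)$, where $g\sim\gamma$ and $T$ is the increasing triangular (Knothe) map, as in [14]. The matrix $S=\mathbb E_g[T(g)g^\top]$ is triangular. Integration by parts for monotone functions and Jensen's inequality give

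$$
S_{kk}\ge\mathbb E_g\partial_kT_k\ge\exp(\mathbb E_g\log\partial_kT_k).
$$

By change of variables, the last exponents sum to the differential entropy of $\nu$ minus that of $\gamma$. Since $\nu$ lives on the shell,

$$
\log\det S\ge-\mathrm{KL}(\nu\|\gamma)-o(d). \tag{8}
$$

Fix $M\ge1$, and obtain $S_M$ from $S$ by capping its singular values at $M$. Put

$$
w=S_M^\top a,\qquad q=\|w\|^2/d\le2M^2.
$$

When $q\ge\eta$, let $\hat w=w/\|w\|$. The singular value decomposition shows that $\langle a,S\hat w\rangle\ge\|w\|$.

Let $\varphi$ be the indicator of $[\sqrt{2s_2\ell},\sqrt{2s_2\ell}+1]$, normalized so that $\mathbb E\varphi(Z)=1$. Then $\|\varphi\|_\infty=n^{s_2+o(1)}$ and $m:=\mathbb E[Z\varphi(Z)]\ge\sqrt{2s_2\ell}$. Let $\nu_\pm$ be the law of $T(g)$ when $g$ is reweighted by $\varphi(\pm\langle\hat w,g\rangle)$. Thus $\nu_\pm\le n^{s_2+o(1)}\nu$. With $f(z)=\varphi(z)-1-mz$,

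$$
\int\langle a,y\rangle\,d\nu_\pm=\int\langle a,y\rangle\,d\nu\pm m\langle a,S\hat w\rangle+\mathcal E_\pm,\qquad
\mathcal E_\pm=\mathbb E_g\big[f(\pm\langle\hat w,g\rangle)\langle a,T(g)\rangle\big]. \tag{9}
$$

We claim that

$$
\mathbb E\big[|\mathcal E_\pm|;\ q\ge\eta\big]=o(\sqrt d). \tag{10}
$$

Fix $\nu$, and let $\chi(\mu)=\operatorname{sgn}(\mathcal E_\pm)\mathbf 1_{q\ge\eta}$. Since $\|T(g)\|^2\le2d$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_\mu[\chi\mathcal E_\pm]
=\mathbb E_g\big\langle T(g),\mathbb E_\mu[\chi\,a\,f(\pm\langle\hat w,g\rangle)]\big\rangle
\le\sqrt{2d}\,\Big(\mathbb E_{\mu,\mu'}\big[|\langle a,a'\rangle|\,|F(\rho)|;\ q,q'\ge\eta\big]\Big)^{1/2}.
$$

Here primes refer to an independent copy of $\mu$, $\rho=\langle\hat w,\hat w'\rangle$, and $F(\rho)=\mathbb Ef(Z)f(Z')$ at correlation $\rho$.

We have $|\rho|\le M|\langle z,a'\rangle|/\sqrt{\eta d}$, where the unit vector $z$ is parallel to $S_M\hat w$ and independent of $\mu'$. By Jensen's inequality, the law of $a'$ satisfies (T2) and (T3). We split the last expectation into two parts.

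- If $|\langle z,a'\rangle|\le2\ell$, then $\rho^2=\widetilde O(1/d)$. Lemma A.1, applied to $\varphi$, gives $F(\rho)=\widetilde O(1/d)$. By (T2), $\mathbb E|\langle a,a'\rangle|=O(\sqrt d)$. This part contributes $\widetilde O(d^{-1/2})$.
- On the complement, (T3) bounds the integral of $\rho^2$ by $O(1/n)$. The function $f$ has no Hermite components of degree zero or one, so $|F(\rho)|\le\rho^2\|\varphi\|_\infty$. Also $|\langle a,a'\rangle|\le2d$. This part contributes at most $n^{s_2+\beta-1+o(1)}$.

Both contributions vanish, which proves (10).

Next clip $\langle a,y\rangle$ at $\pm2\ell\|a\|$. By (T3) and the density bound on $\nu_\pm$, this changes its $\nu_\pm$-mean by $o(\sqrt d)$ in expectation. By (7) and $s_1+s_2<1-\beta$, we have $\nu_\pm(\mathcal B)\le\ell^{-2}$ with probability $1-o(1)$. The set $\mathcal B$ then contributes $o(\sqrt d)$ to each clipped mean. Outside $\mathcal B$, the clipped variable lies in one interval of length at most $2(t'\sqrt d-\tau)$.

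Subtracting the two versions of (9) now shows that, outside an event of probability $o(1)$,

$$
m\|w\|\le t'\sqrt d-\tau+o(\sqrt d)\quad\text{whenever }q\ge\eta.
$$

When $q<\eta$, we use only $\tau\le t'\sqrt d$, which holds with probability $1-o(1)$ by (7). Since $\eta$ is arbitrary,

$$
\sqrt{2s_1v}+\sqrt{2s_2q}\le\sqrt\kappa+o_{\mathbb P}(1).
$$

The supremum of the left side over admissible $(s_1,s_2)$ is $\sqrt{2(1-\beta)(v+q)}$. Since $v$ and $q$ are bounded, finitely many choices approximate it uniformly. Therefore

$$
\mathbb E(v+q)\le\theta+o(1). \tag{11}
$$

**Step 5: from variance to entropy.** Put $\Gamma=\mathbb E\,aa^\top$ and $B=\mathbb E\,S_MS_M^\top$. Independence of $\mu$ and $\nu$ gives

$$
\mathbb E(v+q)\ge1-\tfrac1d\operatorname{tr}\big(\Gamma(I-B)\big).
$$

Bessel's inequality gives $SS^\top\preceq\operatorname{Cov}(\nu)$, so (T2) implies $\Gamma+B\preceq(1+o(1))I$. Divide both matrices by this factor, which changes our estimates only by $o(1)$. Then $\operatorname{tr}(\Gamma(I-B))\le\operatorname{tr}((I-B)^2)$. By (11), the eigenvalues $b_k\in(0,1]$ of $B$ satisfy

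$$
\operatorname{avg}_k(2b_k-b_k^2)\le\theta+o(1).
$$

Since $\|S\|_F^2\le2d$, capping reduces $\log\det S$ by at most $d/M^2$. Concavity of $\log\det$, together with (5) and (8), gives

$$
\operatorname{avg}_k\tfrac12\log(1/b_k)\le r+M^{-2}+o(1).
$$

By (3) and continuity, $R(\theta)\le r+M^{-2}+o(1)$. Let $M\to\infty$. ∎

### A.3 Proof of Theorem 3.1

Propositions 2.1 and 3.2 give the lower bound.

**Construction.** Fix $0<\theta'<\theta$. Choose $b_1,\dots,b_d\in[b_0,1]$, with $b_0>0$ fixed, such that

$$
\operatorname{avg}(2b_k-b_k^2)\to\theta',\qquad \operatorname{avg}\tfrac12\log(1/b_k)\to R(\theta').
$$

Couple $x_i=a_i+e_i$, where all coordinates of the $a_i$ and $e_i$ are independent centered Gaussians, with variances $1-b_k$ and $b_k$ respectively. The matrix $A$ with rows $a_i$ has $I(X;A)=nd(R(\theta')+o(1))$.

Let $\psi$ be the odd function that rounds $z$ to a nearest integer when $t-1<|z|\le\ell$, and is zero otherwise. Define

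$$
r_{ij}=\langle x_i,x_j\rangle-\langle a_i,a_j\rangle,\qquad
W_{ij}=\psi(r_{ij}/\sqrt d)\ \ (i\ne j),\qquad W_{ii}=0.
$$

Put $N_i=\min\{\lfloor\|x_i\|^2\rfloor,2d\}$ and

$$
G=AA^\top+\sqrt d\,W+\operatorname{diag}(N_i-\|a_i\|^2).
$$

If $G\succeq0$, output the rows of $G^{1/2}$. Otherwise output zero.

With probability $1-o(1)$, (T1) holds and all $|r_{ij}|\le\ell\sqrt d$. The squared distances defined by $G$ then have error at most $2(t-1)\sqrt d+2\le\varepsilon D_{ij}$. With probability $1-o(1)$, the diagonal term is also at least $(b_0d/2)I$. It therefore suffices to show $\mathbb E\|W\|_{\rm op}=o(\sqrt d)$.

**The corrections are Euclidean.** Put $p=n^{-\kappa/(2\theta')}$. Since $\kappa/(2\theta')>1-\beta$, there is $c>0$ such that

$$
np\le dn^{-c}. \tag{12}
$$

The matrix $W$ is four times the average of its blocks $W_{J^c\times J}$, padded with zeros, over all subsets $J$. We bound one block, conditioning on the pairs $(a_j,e_j)$ with $j\in J$.

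Its rows are then independent and identically distributed. Within a row, the variables

$$
r_{ij}/\sqrt d=(\langle e_i,x_j\rangle+\langle a_i,e_j\rangle)/\sqrt d
$$

are linear forms in a standard Gaussian vector of dimension $2d$. Before conditioning, their coefficient vectors are independent centered Gaussians with covariance at most $O(1/d)I$. Hence, except with negligible probability, the variances are $\theta'+o(1)$, and the correlation matrix $\rho$ satisfies $\rho_{jk}=\widetilde O(d^{-1/2})$ for $j\ne k$ and $\|\rho\|_{\rm op}=O(1+n/d)$. In particular, $\Pr(W_{ij}\ne0)\le pn^{o(1)}$.

Let $\Sigma$ be the second-moment matrix of a row. Its diagonal entries are at most $pn^{o(1)}$. By Lemma A.1 and oddness of $\psi$,

$$
\Sigma_{jk}=\rho_{jk}m_jm_k+O(p^2n^{o(1)}\rho_{jk}^2)\quad(j\ne k),\qquad |m_j|\le pn^{o(1)}.
$$

Since $\sum_k\rho_{jk}^2\le\|\rho\|_{\rm op}$, we obtain from (12) that

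$$
\|\Sigma\|_{\rm op}\le n^{o(1)}\big(p+p^2(1+n/d)\big)\le pn^{o(1)}.
$$

Conditional on $(a_i,e_i)$ instead, the number of nonzero entries in row $i$ is binomial. Its mean is at most $n^{1+o(1)}p$, except with negligible probability. The expected largest squared row norm is thus at most $n^{o(1)}(1+np)$.

For a matrix with at most $n$ independent rows $\xi_i$ having second moment $\Sigma$, Rudelson's inequality [16, Theorem 5.48] bounds the expected operator norm by

$$
\sqrt{n\|\Sigma\|_{\rm op}}+C\sqrt{\ell\;\mathbb E\max_i\|\xi_i\|^2}.
$$

Averaging over the conditioning gives $\mathbb E\|W\|_{\rm op}\le n^{o(1)}\sqrt{1+np}=o(\sqrt d)$.

**Information.** Subadditivity of entropy gives

$$
I(X;Y)\le I(X;A)+H(N)+H(W)\le I(X;A)+\widetilde O(n)+n^{2+o(1)}p. \tag{13}
$$

By (12), the last two terms are $o(nd)$. Use an independent coin to run this construction with probability $1-\delta+o(1)$, and output zero otherwise. This multiplies the bound by $1-\delta+o(1)$. Let $\theta'\uparrow\theta$. ∎

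### A.4 Proof of Corollary 3.3

A string of $k$ bits yields at most $2^k$ tables, so Proposition 3.2 gives the lower bound.

For the upper bound, fix $\eta>0$ and draw a shared sequence of independent copies of $A$. Given $X$, accept a copy with probability $\min\{1,L\,e^{-I(X;A)-\eta nd}\}$, where $L$ is the ratio of the conditional density of $A$ to its marginal density. Under the joint law, $\log L=I(X;A)+O_{\mathbb P}(\sqrt{nd})$. The first accepted copy therefore has the correct joint law with $X$, up to $o(1)$ in total variation. Its index is at most $e^{I(X;A)+2\eta nd}$ with probability $1-o(1)$.

Store this index, $N$, and the nonzero entries of $W$. The last two items take $o(nd)$ bits with probability $1-o(1)$. Fix a good value of the auxiliary randomness, and let $\eta\downarrow0$ and $\theta'\uparrow\theta$. ∎

### A.5 Proof of Theorem 4.1

The boundary case $\kappa=2(1-\beta)$ follows from the cases on either side, because $\mathcal I$ is monotone in $\varepsilon$. Assume therefore that $\kappa>2(1-\beta)$. Divide the indices into halves $J_1,J_2$, and put

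$$
\xi_i=\frac{\|x_i\|^2-d}{\sqrt{2d\ell}}.
$$

Chi-square moderate deviations give $\Pr(\pm\xi_i\ge v)=n^{-v^2/2+o(1)}$ for fixed $v\ge0$.

**The case $\kappa>8$.** Output a fixed regular simplex with squared side $2d$. Since $D_{ij}/2\sim\chi_d^2$, each pair fails with probability $n^{-\kappa/4+o(1)}$. A union bound proves $\mathcal I=0$.

**Upper bound for $\kappa\le2$.** Use Section A.3 with $b_k=1$, $A=0$ and $\theta'=1$. Condition (12) holds, and (13) gives $n^{2-\kappa/2+o(1)}$.

**Lower bound for $\kappa<2$.** Let

$$
\pi=\gamma\{x:|\langle x,x_j\rangle|\le t'\sqrt d\text{ for all }j\in J_2\}.
$$

Condition on $x$ and separate the case $\|x\|^2<d(1-1/\ell)$. Since $\beta>1-\kappa/2$,

$$
\mathbb E\pi\le e^{-d/(4\ell^2)}+\big(1-n^{-\kappa/2+o(1)}\big)^{|J_2|}\le\exp\big(-n^{1-\kappa/2-o(1)}\big).
$$

Add the condition $\pi\le\sqrt{\mathbb E\pi}$ to $\mathcal T$; it holds with probability $1-o(1)$. By Anderson's inequality, translating a centered cube cannot increase its measure under a centered Gaussian law. Given the points in $J_2$, the probability of (4) is therefore at most $\pi^{|J_1|}$, for every table $c$. The factor $(2d)^n$ is harmless because $2-\kappa/2>1$. Proposition 2.1 completes this case.

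**An optimization for $2\le\kappa<8$.** Write $\alpha=\alpha(\kappa)$, and set

$$
u=\sqrt{2-2\alpha},\qquad v_*=\min\{u,\sqrt{\kappa/8}\},\qquad
\Phi(v)=2-v^2-\tfrac12(\sqrt\kappa-\sqrt2v)_+^2.
$$

The function $\Phi$ is concave, with maximum $2-\kappa/4$ at $\sqrt{\kappa/8}$. For $\kappa\le16/3$, the number $u=(\sqrt{2\kappa}-\sqrt{6-\kappa})/3$ is at most $\sqrt{\kappa/8}$ and solves $\Phi(u)=1-u^2/2$. For $\kappa\ge16/3$, we have $u\ge\sqrt{\kappa/8}$. In both cases,

$$
\max_{0\le v\le u}\Phi(v)=\Phi(v_*)=\alpha\le1-v_*^2/2. \tag{14}
$$

**Upper bound for $2<\kappa<8$.** Define $N_i$ as in Section A.3 when $|\xi_i|>u$, and set $N_i=d$ otherwise. Put $r_{ij}=(N_i+N_j-D_{ij})/2$, define $W$ from $r$ as before, and let $G=\operatorname{diag}(N)+\sqrt d\,W$. With probability $1-o(1)$, the distances defined by $G$ satisfy (1).

Writing $\xi_i'=\xi_i\mathbf 1_{|\xi_i|\le u}$, we have, on (T1),

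$$
\frac{r_{ij}}{\sqrt{d\ell}}=\sqrt{\frac d\ell}\cos\angle(x_i,x_j)-\frac{\xi_i'+\xi_j'}{\sqrt2}+o(1).
$$

The angle is independent of the norms, and the first term exceeds a fixed $g\ge0$ with probability $n^{-g^2/2+o(1)}$. Given a point $x_i$ on the shell with $|\xi_i'|=w$, the probability that $W_{ij}\ne0$ is thus at most $n^{-Q(w)+o(1)}$, where

$$
Q(w)=\min_{0\le v\le u}\tfrac12\Big[v^2+\big(\sqrt\kappa-(v+w)/\sqrt2\big)_+^2\Big].
$$

Symmetry, convexity and (14) give $\max_{0\le w\le u}(2-w^2/2-Q(w))=\alpha$. Hence $H(W)\le n^{\alpha+o(1)}$. Also $H(N)\le n^{1-u^2/2+o(1)}=n^{\alpha+o(1)}$.

Taking $w=u$ shows that $Q(u)\ge1$, and $Q$ is nonincreasing. With probability $1-o(1)$, every row of $W$ therefore has $n^{o(1)}$ nonzero entries. Then $G$ is diagonally dominant, so it is a Gram matrix. This proves the upper bound.

**Lower bound for $2\le\kappa<8$.** Fix $Y$. Suppose that at least half the pairs in $J_1\times J_2$ have $\|Y_i-Y_j\|^2\le2d$, and call these pairs edges. In the opposite case, use the other pairs and reverse the signs of the norm and angle deviations below.

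Put $g=\sqrt\kappa-\sqrt2v_*$ and fix $\eta>0$. On $\mathcal T$, an edge violates (1) if

$$
\xi_i,\xi_j\ge v_*,\qquad -\cos\angle(x_i,x_j)\ge(g+\eta)\sqrt{\ell/d}. \tag{15}
$$

Let $p_1=\Pr(\xi_i\ge v_*)$ and $V=\{j\in J_2:\xi_j\ge v_*\}$. At least a third of $J_1$ has degree at least $|J_2|/4$. By the Chernoff and Markov inequalities, except with probability $2e^{-cnp_1}$, at least $cn$ vertices of $J_1$ have at least $cnp_1$ neighbors in $V$. Condition on points in $J_2$ that have this property and satisfy (T1).

For such a vertex $i$, consider the events

$$
-\langle x_i,x_j\rangle/\|x_j\|\in\big[(g+2\eta)\sqrt\ell,\ (g+2\eta)\sqrt\ell+1\big]
$$

over its neighbors $j\in V$. Each has probability $p_2=n^{-(g+2\eta)^2/2+o(1)}$. By Lemma A.1, any two have joint probability $(1+o(1))p_2^2$. The second-moment method shows that one occurs with probability at least $c\min\{1,np_1p_2\}$.

Since $\|x_i\|=(1+o(1))\sqrt d$ except with negligible probability, a bound of the same order holds for the angle condition in (15). That condition is independent of $\xi_i$, and the points in $J_1$ are independent. Consequently,

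$$
\Pr(X\in\mathcal T,\ (1)\text{ holds})\le3\exp\big(-c\min\{np_1,n^2p_1^2p_2\}\big).
$$

By (14), the minimum is at least $n^{\alpha-O(\eta)-o(1)}$. Apply Proposition 2.1 and let $\eta\downarrow0$. ∎
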